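# Incentives to Invite via Arrival Times: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone cooperative games in which players enter by invitation along a directed acyclic graph (DAG). Zhang and Zhao proposed the weighted permission Shapley value as an efficient mechanism under which inviting all neighbours is a dominant strategy. We give a short proof of both properties whenever the weights do not depend on the invitations. This covers their forest theorem in full. Their DAG theorem, where the weight is a non-decreasing function $f$ of the reported distance from the initial players, is false as stated. We prove that its conclusion holds for all DAGs exactly when $f(1)=f(2)=\cdots$. For every positive non-decreasing $f$, we then recover both properties on all DAGs with a modified mechanism that agrees with theirs on forests.

## 1 Introduction

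A team can often grow only through the contacts of its members. A newcomer adds to the value of the team, but she may also duplicate the work of the member who brought her in. The Shapley value [11] then transfers reward from the inviter to the newcomer, and the inviter prefers to keep quiet.

Zhang and Zhao [15] addressed this problem by combining two tools. A permission structure [1, 2] lets a player create value only together with her inviters, and the weighted Shapley value [5] controls how that value is divided. They give a player at distance $d$ from the initial players the weight $f(d)>0$. Their main result says that this mechanism is efficient and *diffusion incentive compatible* (DIC), meaning that nobody gains by withholding invitations. It has two forms:

- for forests, with arbitrary $f$ [15, Theorem 3.9];
- for DAGs, with non-decreasing $f$ [15, Section 5.2].

Their forest proof sums over all ways of inserting the new players into an order of the old ones. Their DAG argument adds a case analysis and a pairing of orders.

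We instead give every player, invited or not, one random arrival time. The coalition that is active before a player arrives does not depend on her invitations, and the coalition that is active once she arrives grows with them. For fixed weights, this is the whole incentive argument. Our contributions are as follows.

- We prove efficiency and DIC on every DAG when the weights do not depend on the reports (Theorem 3.2). The forest theorem follows for every positive $f$.
- We show that the DAG theorem cannot be proved as stated, since it has a four-player counterexample. We determine exactly the functions $f$ for which it holds, and the short proof covers all of them (Theorem 5.2).
- We modify the mechanism so that it is efficient and DIC on all DAGs for every positive non-decreasing $f$, with the same rewards as before on forests (Theorem 5.4).

The ingredients of the short proof are classical. Arrival times for weighted values go back to Owen [8] and Kalai and Samet [5]. Comparing marginal contributions one at a time is the strong monotonicity principle of Young [13]. Zhang and Zhao make such a comparison inside their sums, and Huang et al. [4] use one to show that the Shapley value is truthful in max-flow games. Incentives to keep links were studied by Myerson [7] for communication graphs and by Streekstra [12] for permission structures. Other mechanisms that reward invitations include diffusion auctions [6] and the layered Shapley value [14]. The simplification here comes from using one player set and one random order for all reports. We are not aware of an earlier account of the counterexamples or of the modified mechanism.

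Section 2 sets up the model and Section 3 gives the short proof. Section 4 treats query networks, and Section 5 settles distance-based weights on DAGs.

## 2 The Model

Let $G=(N,E)$ be a DAG on $n$ players. The *initial set* $\mathcal I$ consists of the players with no incoming edge. We call $G$ a *forest* if every other player has exactly one incoming edge. The type $\theta_i$ of player $i$ is her set of out-neighbours, and her report $\theta_i'\subseteq\theta_i$ is the set she invites. The invitations form the reported graph $G(\theta')$, and $p_k'=\{i: k\in\theta_i'\}$ is the set of inviters of $k$. The game $v:2^N\to\mathbb R$ is monotone, with $v(\emptyset)=0$.

Each player $k$ has a monotone Boolean function $\psi_k$ that specifies which sets of inviters suffice to bring her in. For $k\in\mathcal I$ we have $\psi_k\equiv1$, and otherwise $\psi_k(\emptyset)=0$. This includes the *mixed* permissions of [15], which are formulas built from AND and OR. Permissions are *disjunctive* if any one invitation suffices, as in a forest. They are *conjunctive* if invitations from all in-neighbours are needed.

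**Definition 2.1.** A coalition $S$ is **autonomous** under $\theta'$ if $\psi_k(S\cap p_k')=1$ for every $k\in S$.

Two facts are immediate from the definition.

- **(A)** Whether $S$ is autonomous depends only on the invitations between members of $S$.
- **(B)** An autonomous coalition stays autonomous when invitations are added.

Since each $\psi_k$ is monotone, a union of autonomous coalitions is autonomous. So every $S$ has a largest autonomous subset $\alpha(S)$. The set of *participants* is $J=\alpha(N)$, and $\alpha(S)=\alpha(S\cap J)$ for all $S$.

In [15], $J$ is defined as the set reachable from $\mathcal I$ in $G(\theta')$, and the efficiency proof treats that set as autonomous. Whenever it is autonomous, in particular under disjunctive permissions, the two definitions agree. Otherwise we count a player with insufficient invitations as absent, as in [15, Example 5.1].

**Definition 2.2.** A mechanism assigns rewards $\phi_i(\theta',v)$, which are zero outside $J$. It is

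- **efficient** if $\sum_i\phi_i(\theta',v)=v(J)$ for all $\theta'$ and $v$;
- **DIC** if $\phi_i((\theta_i,\theta'_{-i}),v)\ge\phi_i(\theta',v)$ for all $i$, $\theta'$ and $v$;
- **$\gamma$-structurally fair** if $\phi_i(\theta',v)\ge\gamma\,\phi_j(\theta',v)$ whenever $i,j\in J$ and $j\in\theta_i'$.

**Definition 2.3** ([15]). Given positive weights $\omega_k$, draw an order $(k_1,\dots,k_m)$ of $J$ with probability
$$\prod_{l=1}^m\frac{\omega_{k_l}}{\omega_{k_1}+\dots+\omega_{k_l}}.$$
The **weighted permission Shapley value** pays $i\in J$ the expectation of $v(\alpha(B\cup\{i\}))-v(\alpha(B))$, where $B$ is the set of players preceding her.

We write $\omega(S)=\sum_{k\in S}\omega_k$. For $k\in J$, we let $d_k$ be the distance from $\mathcal I$ to $k$ in $G(\theta')$.

## 3 Diffusion Incentives with Fixed Weights

### 3.1 One Order for All Reports

The order in Definition 2.3 is drawn on a set that changes with the reports. Arrival times remove this dependence.

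**Lemma 3.1.** *Extend the weights from $J$ to positive weights on $N$ in any way. Let $T_k$, $k\in N$, be independent with $\Pr(T_k\le t)=t^{\omega_k}$ on $[0,1]$, and let $B_i=\{k\in N:T_k<T_i\}$. Then for every $i\in N$,*
$$\phi_i=\mathbb E\big[v(\alpha(B_i\cup\{i\}))-v(\alpha(B_i))\big].\tag{1}$$

*Proof.* For distinct $k_1,\dots,k_m$, put $W_l=\omega_{k_1}+\dots+\omega_{k_l}$. Then
$$\Pr(T_{k_1}<\dots<T_{k_m}\le t)=t^{W_m}\prod_{l=1}^m\frac{\omega_{k_l}}{W_l}.$$
This follows by induction on $m$, because $\int_0^t s^{W_{m-1}}\,d(s^{\omega_{k_m}})=t^{W_m}\omega_{k_m}/W_m$. Taking $t=1$ shows that the times order $J$ as in Definition 2.3. Players outside $J$ do not affect $\alpha$, so (1) holds. ∎

In particular, adding non-participants to the order with arbitrary weights, as [15] allows, changes no reward.

### 3.2 Efficiency and Incentives

Call the weights *fixed* if there is one positive vector $(\omega_k)_{k\in N}$ such that, under every report profile, each participant $k$ has weight $\omega_k$.

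**Theorem 3.2.** *For monotone games on any DAG with mixed permissions, the weighted permission Shapley value with fixed weights is efficient and DIC.*

*Proof.* Use (1) with the same arrival times for all reports.

(i) Summed in order of arrival, the differences in (1) telescope to $v(\alpha(N))=v(J)$.

(ii) Let $i$ add invitations. Since $i\notin B_i$, the set $\alpha(B_i)$ is unchanged by (A). The set $\alpha(B_i\cup\{i\})$ can only grow by (B). As $v$ is monotone, (1) does not decrease. ∎

**Corollary 3.3** ([15, Theorem 3.9]). *For monotone games in a forest and any positive function $f$, the weighted permission Shapley value with $\omega_k=f(d_k)$ is efficient and DIC.*

*Proof.* Only one path in $G$ leads from $\mathcal I$ to $k$. Whenever $k$ participates, $d_k$ is the length of this path, so the weights are fixed. ∎

### 3.3 Structural Fairness in a Forest

The same formula shortens the proof of the fairness guarantee.

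**Theorem 3.4** ([15, Theorem 3.10]). *For monotone games in a forest, suppose that $\omega_i/\omega_j\ge\gamma$ whenever a participant $i$ invites $j$. Then the weighted permission Shapley value is $\gamma$-structurally fair.*

*Proof.* For $k\in S$, conditioning on $T_k$ gives $\Pr(B_k\cup\{k\}=S)=\omega_kq_S$, where
$$q_S=\int_0^1t^{\omega(S)-1}\prod_{l\notin S}(1-t^{\omega_l})\,dt.$$
Hence
$$\frac{\phi_k}{\omega_k}=\sum_{S\ne\emptyset}q_S\big[v(\alpha(S))-v(\alpha(S\setminus\{k\}))\big],$$
since the terms with $k\notin S$ vanish. If $i$ is the parent of $j$, an autonomous coalition that omits $i$ also omits $j$. Thus $\alpha(S\setminus\{i\})\subseteq\alpha(S\setminus\{j\})$, and so $\phi_i/\omega_i\ge\phi_j/\omega_j\ge0$. ∎

## 4 The Query Network

In a query network there is one initial player, the requester, and $v(S)$ indicates whether $S$ contains the holder of an answer.

We first record two values that we will need. A player $i\in X$ arrives last in $X$ with probability $\int_0^1\omega_it^{\omega(X)-1}dt=\omega_i/\omega(X)$. So if $v(\alpha(S))$ is the indicator of $X\subseteq S$, then
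$$\phi_i=\frac{\omega_i}{\omega(X)}.\tag{2}$$
Suppose instead that it is the indicator of "$X\subseteq S$ or $Y\subseteq S$", and let $i\in X\setminus Y$. Then $i$ contributes exactly when she is last in $X$ but not last in $X\cup Y$, so
$$\phi_i=\frac{\omega_i}{\omega(X)}-\frac{\omega_i}{\omega(X\cup Y)}.\tag{3}$$

In a tree, (2) applies with $X$ the path to the answer holder. With $f(d)=\max\{1,2^{d-1}\}$, the holder gets $1/2$, her inviter gets $1/4$, and so on, with the remainder going to the requester. As [15] observes, this is the winning scheme of the DARPA red balloon challenge [9], and it is DIC by Corollary 3.3. It is also claimed in [15] that these weights give a DIC extension to DAGs. That claim fails.

**Proposition 4.1.** *With $f(d)=\max\{1,2^{d-1}\}$ and $\omega_k=f(d_k)$, the weighted permission Shapley value violates DIC on a six-player query network with disjunctive permissions.*

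*Proof.* Take the paths $1\to2\to6$ and $1\to3\to4\to5\to6$, together with the edge $2\to5$. Player 6 holds the answer, and everyone except possibly player 2 invites all neighbours. Player 2 invites 6. Whether or not she also invites 5, formula (3) applies with $X=\{1,2,6\}$ and $Y=\{1,3,4,5,6\}$.

The weights are $(1,1,1,2,2,2)$ if she invites 5, and $(1,1,1,2,4,2)$ if she does not. Withholding therefore raises her reward from $\frac14-\frac19$ to $\frac14-\frac1{11}$. ∎

## 5 Distance Weights in a DAG

Theorem 3.2 covers the weights $f(d_k)$, for every positive $f$, whenever reports cannot change a participant's distance. This holds if all paths from $\mathcal I$ to a given player have equal length. It also holds under conjunctive permissions, where every path to a participant must be reported. The theorem would equally cover distances measured in the true graph, if the mechanism knew them.

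The DAG theorem of [15] and its proof, however, use reported distances in an arbitrary DAG. The only assumption on $f$ is that it is *proper*, that is, positive and non-decreasing.

### 5.1 Proper Weights Are Not Enough

**Example 5.1.** Let $\mathcal I=\{1,2\}$, with edges $1\to4$ and $2\to3\to4$ and disjunctive permissions. Let $v(S)=1$ if $S$ contains 1 or 4, and $v(S)=0$ otherwise. Take the proper function $f(d)=d+1$, and let players 2 and 3 invite their neighbours.

Under either report of player 1, formula (3) applies with $X=\{1\}$ and $Y=\{2,3,4\}$. If she invites 4, the weights are $(1,1,2,2)$ and she receives $5/6$. If she does not, they are $(1,1,2,3)$ and she receives $6/7>5/6$.

The argument in [15] needs the inviter to benefit when probability shifts towards orders in which her invitee precedes her. This fails when the two are substitutes. Here player 1 contributes $1$ in the order $(2,3,1,4)$ and $0$ in the order $(2,3,4,1)$.

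The same construction determines all the functions $f$ that work.

**Theorem 5.2.** *Let $f:\{0,1,2,\dots\}\to(0,\infty)$. The weighted permission Shapley value with $\omega_k=f(d_k)$ is efficient. It is DIC for all DAGs, mixed permissions and monotone games if and only if $f(1)=f(2)=\cdots$. This condition is necessary already for disjunctive permissions.*

*Proof.* (i) The telescoping argument of Theorem 3.2 concerns a single report profile, so it gives efficiency for any weights.

(ii) "⇐": Initial players have weight $f(0)$ and all other participants have weight $f(1)$. The weights are fixed, so Theorem 3.2 applies.

"⇒": Fix $d\ge1$. Take two disjoint paths
$$x_0\to\dots\to x_{d-1}=i\qquad\text{and}\qquad y_0\to\dots\to y_d\to j,$$
with vertex sets $X$ and $Y$, and add the edge $i\to j$. Let $N=X\cup Y$, let permissions be disjunctive, and let everyone other than $i$ invite all neighbours. Then $J=N$ under both reports of $i$. Withholding her invitation changes $\omega_j$ from $f(d)$ to $f(d+1)$ and changes no other weight.

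First let $v(S)$ be the indicator of $S\cap\{i,j\}\ne\emptyset$. Under both reports, $v(\alpha(S))=1$ exactly when $X\subseteq S$ or $Y\subseteq S$. By (3), $\phi_i=\omega_i/\omega(X)-\omega_i/\omega(N)$, so DIC forces $f(d+1)\le f(d)$.

Next let $v(S)$ be the indicator of $S=N$. By (2), $\phi_i=\omega_i/\omega(N)$ under both reports, so DIC forces $f(d+1)\ge f(d)$. ∎

### 5.2 Measuring Distance Inside the Coalition

In the counterexamples, an invitation changes another player's weight even before the inviter has arrived. We can prevent this by measuring distances only through players who are already active.

Let $f$ be proper. Draw independent uniform variables $U_k\in(0,1)$, and call the numbers
$$T_{k,d}=U_k^{1/f(d)},\qquad 0\le d<n,$$
the *clocks* of player $k$. They are non-decreasing in $d$. Almost surely no two players share a clock value, and we assume this from now on.

Let $S$ be autonomous and $k\in S$. Following inviters backwards gives a reported path from $\mathcal I$ to $k$ inside $S$. Let $d_k(S)$ be the length of a shortest such path. With $\tau(\emptyset)=0$, define
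$$\tau(S)=\max_{k\in S}T_{k,d_k(S)},\qquad A_t=\bigcup\{S: S\text{ is autonomous and }\tau(S)\le t\}.$$

Taking unions or adding invitations preserves autonomy and can only shorten distances. Hence $A_t$ is autonomous, $\tau(A_t)\le t$, and $A_t$ grows both with $t$ and with the invitations. Also $A_0=\emptyset$ and $A_1=J$.

Write $A_{t-}=\bigcup_{s<t}A_s$, and call $t$ a *jump* if $A_t\ne A_{t-}$. At a jump we have $\tau(A_t)=t$, since otherwise $A_t\subseteq A_s$ for $s=\tau(A_t)<t$. So each jump is a clock of exactly one player, and she belongs to $A_t$.

**Definition 5.3.** At each jump $t$, credit $v(A_t)-v(A_{t-})$ to the player who has $t$ as a clock. The **coalition-distance mechanism** pays each player her expected total credit.

**Theorem 5.4.** *Let $f$ be positive and non-decreasing. For monotone games on any DAG with mixed permissions, the coalition-distance mechanism is efficient and DIC. It equals the weighted permission Shapley value with $\omega_k=f(d_k)$ on every forest, and on every DAG if $f(1)=f(2)=\cdots$.*

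*Proof.* (i) Only participants are credited, and the credits telescope to $v(J)$.

(ii) Fix the clocks and the reports of everyone except $i$. Let $A$ be the process when $i$ invites all neighbours, and $A'$ the process when she invites a subset. Credits are non-negative. So it suffices to take a jump $t$ of $A'$ credited to $i$ and show that $A$ credits her at least as much at $t$.

Let $s<t$. First, $i\notin A'_s$. Otherwise, with distances taken under the smaller report, $A'_s\subseteq A'_t$ would give
$$t=T_{i,d_i(A'_t)}\le T_{i,d_i(A'_s)}\le s.$$

Second, $i\notin A_s$. To see this, let $H$ consist of $i$ and her ancestors in $G$. It contains every in-neighbour of each of its members. So $A_s\cap H$ is autonomous, and its members have the same distances as in $A_s$. By acyclicity no edge from $i$ ends in $H$, so the smaller report changes neither this autonomy nor these distances. Hence $A_s\cap H\subseteq A'_s$, which excludes $i$.

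As $i\notin A_s$, neither the autonomy of $A_s$ nor $\tau(A_s)$ depends on her report. Thus $A_s\subseteq A'_s$, and so $A_s=A'_s$ for all $s<t$. We conclude that $A_{t-}=A'_{t-}$ and $A_t\supseteq A'_t$. Therefore $t$ is also a jump of $A$, it is credited to $i$, and
$$v(A_t)-v(A_{t-})\ge v(A'_t)-v(A'_{t-}).$$

(iii) In both stated cases, $f(d_k(S))=f(d_k)$ for every autonomous $S$ containing $k$. Put $T_k=U_k^{1/f(d_k)}$ for $k\in J$. Then $\Pr(T_k\le t)=t^{f(d_k)}$ and $A_t=\alpha(\{k\in J:T_k\le t\})$, so the rewards are given by (1). ∎

In Example 5.1, the modified mechanism pays player 1 the amount $6/7$ under either report. With $f(d)=\max\{1,2^{d-1}\}$, it gives an efficient and DIC extension of the red balloon scheme to all DAGs.

## 6 Conclusion

With fixed weights, the incentive to invite in a monotone game follows from two set inclusions, and this proves the forest theorem of Zhang and Zhao in full. Weights based on reported distances preserve the incentive on all DAGs only when all non-initial players have equal weight. Measuring distance inside the active coalition restores it for every positive non-decreasing weight function. It would be interesting to characterize the modified mechanism axiomatically, as van den Brink [10] did for the disjunctive permission value.
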